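# Sharp bounds for knapsack relaxations with small coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the LP relaxation of an $N$-variable 0/1 knapsack problem, strengthened by all valid inequalities with coefficients in $\{0,\dots,k\}$. For minimum knapsack and $\log k=o(N)$, the worst-case gap is $1+(1-o(1))N/(4k)$. For maximum knapsack the same formula holds if also $k/N\to\infty$, while for $k=o(N)$ the gap is $2-(1+o(1))\sqrt{2k/N}$. We also find the exact worst-case gap of the clique relaxation of maximum knapsack when no weight exceeds $\psi$ times the capacity, for every $1/2\le\psi<1$. This gives the best possible constant in a theorem of Bienstock and McClosky.

## 1 Introduction

This paper asks how much a knapsack relaxation can gain from valid inequalities with small coefficients. Bienstock and McClosky [1] proved two results on this question for maximum knapsack. Coefficients bounded by $N^{1-\pi}$, for fixed $\pi>0$, can leave the gap arbitrarily close to 2. On the other hand, clique inequalities move it away from 2 if the weights are bounded away from the capacity. We determine how far these results can be improved, and we settle the analogue of the first for minimum knapsack.

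Let $k\ge1$ be an integer. A *$k$-inequality* has left-hand coefficients in $\{0,\dots,k\}$ and an arbitrary right-hand side. We write $v^Z$ for the integer optimum, and $v_k$ for the value of the LP relaxation after all valid $k$-inequalities are added.

More generally, an inequality has *range $k$* if each left-hand coefficient is zero or a real number in $[1,k]$. The lower bounds in Theorems 1.1, 1.3 and 1.5 persist when all valid inequalities of range $k$ are added. They therefore apply to any family of cuts with nonnegative coefficients whose nonzero coefficients differ by a factor of at most $k$.

#### 1.0.1 Minimum knapsack

Section 2 concerns the problem
$$\mathcal{KMIN}:\qquad v^Z=\min\{c^Tx:\ w^Tx\ge b,\ x\in\{0,1\}^N\},$$
assumed feasible, with $c_j>0$ and $0<w_j\le b$. Its inequalities are written $\alpha^Tx\ge\beta$. Let $G^{\min}(N,k)$ be the supremum of $v^Z/v_k$ over instances with $N$ variables.

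The closest earlier work concerns pitch, a notion due to Bienstock and Zuckerberg [2]. An inequality with $\alpha\ge0$ has *pitch at most $k$* if any $k$ of its positive coefficients sum to at least $\beta$. Faenza, Malinović, Mastrolilli and Svensson [4] showed that, for fixed $k$, these inequalities can leave a gap of $\Omega(\sqrt N)$. We prove the following.

**Theorem 1.1** *For all $N$ and $k$, $G^{\min}(N,k)\le 1+N/(4k)$. If $N\to\infty$ and $\log k=o(N)$, then*
$$G^{\min}(N,k)=1+(1-o(1))\,\frac{N}{4k}.$$

**Proposition 1.2** *Suppose $2k\le N-2$. The worst-case gap of the LP relaxation of $\mathcal{KMIN}$, with all valid inequalities of pitch at most $k$ added, lies between $(N-3)/(4k)$ and $1+N/(4k)$.*

Thus one formula describes the gap from $k=1$, where it is linear in $N$, to almost exponential $k$. For fixed $\epsilon>0$, the least $k$ that guarantees gap $1+\epsilon$ is $(1+o(1))N/(4\epsilon)$.

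#### 1.0.2 Maximum knapsack

Section 3 concerns the problem
$$\mathcal{KMAX}:\qquad v^Z=\max\{p^Tx:\ w^Tx\le b,\ x\in\{0,1\}^N\},$$
with $p_j>0$ and $0<w_j\le b$. Its inequalities are written $\alpha^Tx\le\beta$. Let $G^{\max}(N,k)$ be the supremum of $v_k/v^Z$. It is folklore that this is at most 2.

Lemma 4.1 of [1] shows that $G^{\max}(N,k)\to2$ when $k\le N^{1-\pi}$. Van Vyve [7], as quoted in [1], showed that $k=\lceil N/\epsilon\rceil$ gives gap at most $1+\epsilon$. Faenza and Sanità [5] reduced the number of *distinct* coefficients needed for such a guarantee, with coefficients still of order $N/\epsilon$. The next theorem shows that this order is necessary. It also gives the sharp constant on each side of the transition at $k=\Theta(N)$.

**Theorem 1.3** *(a) For $1\le k\le N$, with an absolute implied constant,*
$$G^{\max}(N,k)=2-\sqrt{2k/N}+O\big((k/N)^{3/4}\big).$$
*(b) For all $N$ and $k$, $G^{\max}(N,k)\le1+N/(4k)$. If $N\to\infty$ and $\log k=o(N)$, then*
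$$G^{\max}(N,k)\ge1+(1-o(1))\,\frac{N}{4(k+N)}.$$

In particular, for fixed $\epsilon>0$ the least $k$ that guarantees gap $1+\epsilon$ lies between $(1/(4\epsilon)-1-o(1))N$ and $\lceil N/(4\epsilon)\rceil$. So Van Vyve's bound can be divided by 4 and, as $\epsilon\to0$, by no larger constant.

We next restrict the weights. Two items *conflict* if their weights sum to more than $b$. A set $C$ of pairwise conflicting items gives the *clique inequality* $\sum_{j\in C}x_j\le1$. Let $v^\omega$ be the LP value with all clique inequalities added.

Suppose $w_j\le\psi b$ for all $j$, where $1/2\le\psi<1$. Theorem 1.3 of [1] shows, for large $N$, that $v^\omega\le(2-\epsilon)v^Z$. The proof there gives $\epsilon=\min\{(1-\psi)/(4\psi),\,1/137\}$. We find the optimal $\epsilon$.

**Theorem 1.4** *For $1/2\le\psi<1$ put*
$$\epsilon^*(\psi)=\frac1\psi\ \min_{n\in\{2,3,\dots\}}\left\{\frac1n+\frac{(n-3)(1-\psi)}{2}\right\}.$$
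*Every instance of $\mathcal{KMAX}$ with all $w_j\le\psi b$ satisfies $v^\omega\le(2-\epsilon^*(\psi))v^Z$. For each sufficiently large $N$, the supremum of $v^\omega/v^Z$ over these instances equals $2-\epsilon^*(\psi)$.*

For example, the gap is $3/2$ for $1/2\le\psi\le2/3$, and it is $5/3$ at $\psi=0.9$. As $\psi\to1$ we have $\epsilon^*(\psi)\sim\sqrt{2(1-\psi)}$, whereas the bound in [1] is linear in $1-\psi$.

Other inequalities with small coefficients add little to this guarantee.

**Theorem 1.5** *Fix $1/2\le\psi<1$, and let $N\to\infty$ with $k=o(N)$. The supremum of $v_k/v^Z$ over instances of $\mathcal{KMAX}$ with all $w_j\le\psi b$ is at least*
$$\max\left\{\frac32,\ \frac{2}{1+\sqrt{1-\psi}}\right\}-o(1).$$

Hence for $1/2\le\psi\le2/3$, cliques alone have the same limiting worst-case gap as all inequalities with coefficients $o(N)$. As $\psi\to1$, the larger family can improve $\epsilon^*(\psi)$ by a factor of at most $\sqrt2+o(1)$.

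We do not determine the limit of $G^{\max}(N,k)$ when $k/N$ tends to a positive constant. We also leave open whether Theorem 1.5 is tight for $\psi>2/3$.

### 1.1 Remarks on filling a knapsack exactly

For a vector $a$ and a set $S$ we write $a(S)=\sum_{j\in S}a_j$, and $a_S$ for the restriction of $a$ to $S$.

Two of our examples need a few items that behave like a divisible resource. Powers of two have been used before to fill a knapsack exactly, notably by Rothvoss and Sanità [6]. We need a version with prescribed marginals.

**Definition 1.6** *Let $h\ge0$ and $M\ge1$ be integers, and let $\Delta=2^h$. The set $H=H(h,M)$ consists of two* digit *items of weight $2^i$ for each $0\le i<h$, and $M$* top *items of weight $\Delta$. For real $s\in[0,M\Delta]$, the vector $z(s)\in[0,1]^H$ equals $1/2$ on digit items and $s/(M\Delta)$ on top items.*

The weight of $z(s)$ is $s+\Delta-1$.

**Lemma 1.7** *If $s\in[0,M\Delta]$ is an integer, then $z(s)$ is a convex combination of incidence vectors of subsets of $H$ of weight exactly $s+\Delta-1$.*

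*Proof.* We build a random subset. Put $s_0=s$. For $i=0,\dots,h-1$, suppose $s_i\in[0,M\Delta]$ is a multiple of $2^i$.

- If $2^{i+1}$ divides $s_i$, take one of the two digit items of weight $2^i$ at random, and put $s_{i+1}=s_i$.
- Otherwise, with equal probabilities, either take both and put $s_{i+1}=s_i-2^i$, or take neither and put $s_{i+1}=s_i+2^i$.

Then $s_{i+1}$ is a multiple of $2^{i+1}$. It stays in $[0,M\Delta]$, because both endpoints are such multiples. Finally, take a uniformly random set of $s_h/\Delta$ top items.

Step $i$ contributes weight $2^i+s_i-s_{i+1}$, so the total weight is $s+\Delta-1$. Each digit item is taken with probability $1/2$. Since $\mathbb E s_h=s$, each top item is taken with probability $s/(M\Delta)$. ■

### 1.2 Remarks on small items

We use a standard bin-packing fact. Suppose the items of a set $R$ each weigh at most $d$, and $w(R)>d$. Partition $R$ into the least possible number $n$ of parts of weight at most $d$. Any two parts together weigh more than $d$, so
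$$n\ge2\quad\text{and}\quad w(R)>nd/2. \tag{1}$$

Consider $\mathcal{KMAX}$ scaled so that $b=v^Z=1$. Call an item *small* if its weight is at most $1/2$, and *large* otherwise. The following is a dual form of the familiar $3/2$ bound for small items.

**Lemma 1.8** *There are $\lambda\ge0$ and a feasible set $S$ of small items with the following properties. The number $q_j=p_j-\lambda w_j$ is nonnegative on $S$ and nonpositive on the other small items, and $Q=q(S)$ satisfies*
$$Q+\lambda/2\le1,\qquad Q+\lambda\le3/2. \tag{2}$$
*In particular, an LP-feasible point supported on small items has value at most $3/2$.*

*Proof.* If all small items fit together, let $S$ consist of them and take $\lambda=0$. Otherwise order the small items by nonincreasing $p_j/w_j$. Let $S$ be the longest feasible prefix, let $i$ be the next item, and put $\lambda=p_i/w_i$.

We have $w(S)>1/2$ and $Q+\lambda w(S)=p(S)\le1$. This gives the first inequality, and it gives the second if $w(S)\ge2/3$.

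If $w(S)<2/3$, then by (1) the set $S$ splits into two parts of weight at most $1/2$. Of these two parts and $\{i\}$, any two fit together. Hence $Q+\lambda\le p(S)+p_i\le3/2$.

The last assertion follows from $p^Tx\le\lambda+q^Tx\le\lambda+Q$. ■

## 2 Minimum knapsack problem

We start with the upper bound, which needs only one inequality for each fractional point.

**Lemma 2.1** *If $x\in[0,1]^N$ satisfies all valid $k$-inequalities with right-hand side $k$, then $v^Z\le(1+N/(4k))\,c^Tx$.*

*Proof.* Scale $c$ so that $v^Z=k+N/4$, and let $\phi_j$ be the fractional part of $c_j$. The vector with entries $1-\phi_j$ is feasible for
$$\max\{x^Ty:\ \phi^Ty\le N/4,\ y\in[0,1]^N\}.$$
An optimal vertex of this LP has at most one fractional coordinate. Rounding it up gives a 0/1 vector $\hat y$ with
$$x^T\hat y\ge\sum_j(1-\phi_j)x_j,\qquad \phi^T\hat y<N/4+1.$$

Put $\alpha_j=\lfloor c_j\rfloor+1-\hat y_j$, a nonnegative integer. Then $\alpha^Tx\le c^Tx$ and $\alpha_j\ge c_j-\phi_j\hat y_j$. Every feasible set $F$ thus satisfies
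$$\alpha(F)>v^Z-N/4-1=k-1,$$
and so $\alpha(F)\ge k$. Therefore $\sum_j\min\{\alpha_j,k\}x_j\ge k$ is a valid $k$-inequality, and $c^Tx\ge k$. ■

Our examples use two auxiliary items, a device taken from [4, Lemma 6]. Start with a set $E$ of items whose costs equal their weights, and an integer $d\ge1$. For $b>d+w(E)$, add an item $e$ of weight $b-d$ and cost $1/b$, and an item $g$ of weight $b$ and cost $d$.

A set is feasible exactly when it contains $g$, or contains $e$ together with weight at least $d$ from $E$. Hence $v^Z\ge d$. We extend any $x_E\in[0,1]^E$ by
$$x_e=1,\qquad x_g=d/b. \tag{3}$$
The resulting point is LP-feasible, and its cost tends to $w_E^Tx_E$ as $b\to\infty$.

The simplest use of this construction is the example of [4] with different parameters.

*Proof of Proposition 1.2.* A $k$-inequality with right-hand side $k$ has pitch at most $k$, so Lemma 2.1 gives the upper bound.

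For the lower bound, let $E$ consist of $n=N-2$ items of weight 1. Put $d=\lfloor n/2\rfloor$ and $x_j=2k/n$ on $E$. Consider a valid inequality $\alpha^Tx\ge\beta$ of pitch at most $k$, with $\beta>0$.

If at least $d$ coefficients on $E$ vanish, validity gives $\alpha_e\ge\beta$. Otherwise more than $n/2\ge k$ coefficients on $E$ are positive, and their average is at least $\beta/k$. In both cases $x$ satisfies the inequality. Letting $b\to\infty$ gives gap at least $d/(2k)\ge(N-3)/(4k)$. ■

### 2.1 Proof of Theorem 1.1

The preceding example gives nothing for $k\ge N/4$. To cover larger $k$ we add the set $H$.

**Lemma 2.2** *Let $n>0$ be even, let $\Delta=2^h$, and suppose $M\Delta\ge4k$. For $N=n+2h+M+2$,*
$$G^{\min}(N,k)\ge1+\frac{n}{4k+2(\Delta-1)}.$$

*Proof.* Let $E=U\cup H$, where $U$ consists of $n$ items of weight 1 and $H=H(h,M)$. Put
$$r=2k+n/2,\qquad d=r+\Delta-1,\qquad u=4k^2/r\le2k.$$
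Set $x_j=k/r$ on $U$ and $x_H=z(u)$, and extend by (3). As $b\to\infty$, the cost tends to
$$kn/r+u+\Delta-1=2k+\Delta-1.$$
Since $v^Z\ge d$, it suffices to show that $x$ satisfies every valid inequality $\alpha^Tx\ge\beta$ of range $k$.

The set $\{g\}$ is feasible, so $\beta\le k$. Put $\beta'=\beta-\alpha_e\le k$. We may assume $\beta'>0$, and we will prove
$$\alpha_U^Tx_U+\alpha_H^Tz(u)\ge\beta'. \tag{4}$$

Let $m$ be the number of positive coefficients on $U$, and put $s=r-(n-m)$. Since $n=2r-4k$, we have $m=r+s-4k$. Positive coefficients are at least 1, so
$$\alpha_U^Tx_U\ge km/r\ge\beta'm/r. \tag{5}$$
If $s\ge4k$, then $m\ge r$ and (4) follows.

Suppose $s<4k$, and let $s^+=\max\{s,0\}$. Take the item $e$, the $n-m$ items of $U$ with coefficient zero, and any subset of $H$ of weight $s^++\Delta-1$. This set is feasible. Lemma 1.7 therefore gives
$$\alpha_H^Tz(s^+)\ge\beta'.$$
If $s\le u$, then $z(u)\ge z(s^+)$ and (4) follows. If $s>u$, then $z(u)\ge(u/s)z(s)$. By (5), the left side of (4) is then at least
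$$\beta'\left(\frac mr+\frac us\right)=\beta'\left(1+\frac{s-4k}{r}+\frac{4k^2}{rs}\right)=\beta'\left(1+\frac{(s-2k)^2}{rs}\right)\ge\beta'.\qquad■$$

Now let $N\to\infty$ with $\log k=o(N)$. Take the least $h\ge0$ with $\Delta=2^h\ge k/\sqrt N$. Choose $M\in\{\lceil4k/\Delta\rceil,\lceil4k/\Delta\rceil+1\}$ so that $n=N-2h-M-2$ is even.

Then $M\le4\sqrt N+2$ and $h=o(N)$, so $n=(1-o(1))N$. Also $\Delta-1\le2k/\sqrt N$. Lemmas 2.1 and 2.2 now give Theorem 1.1. ■

## 3 Maximum knapsack

We treat coefficients below $N$ first, then coefficients above $N$, and then bounded weights.

### 3.1 Inequalities with sublinear coefficients

This section proves Theorem 1.3(a). Write $\kappa=k/N$. Since $1\le G^{\max}\le2$, we may assume that $\kappa$ is below a sufficiently small absolute constant.

The example in [1, Lemma 4.1] has one heavy item and many unit items. We obtain the sharp constant by using several heavy items, whose residual capacities are spaced $k$ apart.

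**Lemma 3.1** *If $n,t$ are positive integers with $(t-1)k<n$, then*
$$G^{\max}(n+t,k)\ge2-\frac1t-\frac{(t-1)k}{2n}.$$

*Proof.* Let $b>2n$. Take $n$ unit items, of weight and profit 1. For $i=0,\dots,t-1$, take a heavy item of weight $b-ik$ and profit $n-ik$. No two heavy items fit together, so $v^Z=n$.

Let $x$ equal $1-1/t$ on unit items and $(1-n/b)/t$ on heavy items. This point is LP-feasible. As $b\to\infty$, its value divided by $n$ tends to the stated bound.

Consider a valid inequality of range $k$ with right-hand side $\beta$. Let its coefficients be $\alpha_1\ge\dots\ge\alpha_n$ on the unit items and $\gamma_i$ on the heavy items. Put $A=\sum_j\alpha_j$ and $A_i=\sum_{j>ik}\alpha_j$. Validity gives $\beta\ge A$ and $\beta\ge\gamma_i+A-A_i$. Since $\gamma_i\le k$,
$$\gamma_i\le\beta-A+\min\{k,A_i\}.$$

We claim that $\sum_{i=0}^{t-1}\min\{k,A_i\}\le A$. This is clear if $A=0$. Otherwise let $\ell\le t-1$ be the last index with $A_\ell>0$. The first $\ell k$ coefficients are at least 1, so $A\ge\ell k+A_\ell$, which proves the claim.

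The left side of the inequality at $x$ is therefore at most
$$(1-1/t)A+(\beta-A)+A/t=\beta.\qquad■$$

Take $t=\lceil\sqrt{2/\kappa}\,\rceil$ and $n=N-t$. Since $1/N\le\kappa$, we have $n=(1-O(\sqrt\kappa))N$. Lemma 3.1 gives
$$G^{\max}(N,k)\ge2-\sqrt{2\kappa}-O(\kappa).$$

For the upper bound, take any instance, scaled so that $b=v^Z=1$. Let $x$ attain $v_k$, and put $\epsilon=2-p^Tx$. We may assume $\epsilon\le\sqrt{2\kappa}<1/4$. Let $\lambda,S,q,Q$ be as in Lemma 1.8, and put
$$y_j=1-x_j\quad(j\in S),\qquad Y=\sum_{j\in S}q_jy_j.$$

The values of $x$ on large items sum to at most 1, by a clique inequality. Let $I$ be a random index that equals each large item $i$ with probability $x_i$. With the remaining probability let $I=0$, where $w_0=p_0=0$. Define
$$r_I=1-w_I,\qquad \mathcal F_I=\{F\subseteq S:\ w(F)\le r_I\},\qquad f_I=\max_{F\in\mathcal F_I}p(F).$$
Then $p_I+f_I\le1$. Adding $\lambda(1-w^Tx)\ge0$ to the objective gives
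$$2-\epsilon\le\mathbb E[p_I+\lambda r_I]+\sum_{j\in S}q_jx_j. \tag{6}$$

For $\alpha\in\{0,\dots,k\}^S$, let $D_I(\alpha)=\min_{F\in\mathcal F_I}\alpha(S\setminus F)$. Note that $D_0(\alpha)=0$. The $k$-inequality
$$\sum_{j\in S}\alpha_jx_j+\sum_{i\text{ large}}\min\{k,D_i(\alpha)\}\,x_i\le\alpha(S)$$
is valid, because a feasible set has at most one large item. Hence
$$\alpha^Ty\ge\mathbb E\min\{k,D_I(\alpha)\}. \tag{7}$$

**Lemma 3.2** *(a) $\epsilon\ge Y+\mathbb E\min\{f_I,1/2\}$. (b) $Q\ge1-2\epsilon$.*

*Proof.* (a) The right side of (6) equals $\mathbb E[p_I+\lambda r_I+Q]-Y$. By (2), the expression in brackets is at most $3/2$ if $I=0$. It is at most $2-f_I$ otherwise, since then $r_I<1/2$.

(b) Let $S_I=\{j\in S:w_j\le r_I\}$. Applying (7) to unit vectors gives $x_j\le\Pr(j\in S_I)$ for $j\in S$. Thus (6) yields $2-\epsilon\le\mathbb E V_I$, where $V_I=p_I+\lambda r_I+q(S_I)$. There are three cases.

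- If $I=0$, then $V_I\le3/2$.
- If $I\ne0$ and $w(S_I)\le r_I$, then $p_I+q(S_I)\le1$. So $V_I\le1+\lambda/2\le7/4$.
- If $I\ne0$ and $w(S_I)>r_I$, then by (1) some member of $\mathcal F_I$ weighs more than $r_I/2$. Hence $f_I\ge\lambda r_I/2$, and $V_I\le1+\lambda/4+Q\le(3+Q)/2$.

Since $2-\epsilon>7/4$, it follows that $2-\epsilon\le(3+Q)/2$. ■

It remains to show that the two terms in Lemma 3.2(a) cannot both be small.

**Lemma 3.3** $\epsilon\ge\sqrt{2\kappa}-O(\kappa^{3/4})$.

*Proof.* Put
$$\eta=\kappa^{3/4},\qquad a_j=\frac1k+\frac{q_j}{\eta}\quad(j\in S),\qquad \Lambda=\frac1\kappa+\frac1\eta=\frac{1+\kappa^{1/4}}{\kappa}.$$
Then $a(S)\le\Lambda$. Let $\tau$ be the largest number in $(0,4\sqrt\kappa\,]$ with
$$Y\tau\Lambda\le(1-7\sqrt\kappa)^2. \tag{8}$$
As $\kappa$ is small, $\tau\le1/2$.

Among the items of $S$ with $q_j>0$, call $j$ *good* if $a_jy_j\le q_j/\tau$, and *bad* otherwise. By the Cauchy–Schwarz inequality,
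$$\Big(\sum_{j\text{ bad}}q_j\Big)^2\le\Lambda\sum_{j\text{ bad}}\frac{q_j^2}{a_j}\le\Lambda\tau Y.$$
So the bad items have total $q$-value at most $1-7\sqrt\kappa$. Lemma 3.2(b) gives $Q\ge1-3\sqrt\kappa$. The good items therefore have total $q$-value at least $4\sqrt\kappa\ge\tau$.

Let $0\le u\le\tau-2\eta$. Choose an inclusion-minimal set $C$ of good items with $q(C)\ge u+\eta$. Put
$$\alpha_j=\min\{k,\lceil kq_j/\eta\rceil\}\quad(j\in C),$$
and $\alpha_j=0$ on $S\setminus C$.

For $j\in C$ we have two bounds:
$$\frac{\alpha_jy_j}{k}\le a_jy_j\le\frac{q_j}{\tau},\qquad \frac{\alpha_jy_j}{k}\le y_j\le\frac{q_j}{\tau a_j}\le\frac\eta\tau.$$
Use the second bound for one item of $C$, and the first for the rest. By minimality, the rest have total $q$-value below $u+\eta$. Thus
$$\alpha^Ty\le k(u+2\eta)/\tau.$$

If $f_I\le u$, then every $F\in\mathcal F_I$ has $q(F)\le p(F)\le u$. Hence $q(C\setminus F)\ge\eta$, and so $\alpha(C\setminus F)\ge k$. In other words, $D_I(\alpha)\ge k$. Now (7) gives
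$$\Pr(f_I\le u)\le(u+2\eta)/\tau.$$

If $\tau\ge2\eta$, integration over $0\le u\le\tau-2\eta$ yields
$$\mathbb E\min\{f_I,1/2\}\ge\frac{(\tau-2\eta)^2}{2\tau}\ge\frac\tau2-2\eta.$$
The lower bound $\tau/2-2\eta$ is trivial if $\tau<2\eta$. By Lemma 3.2(a), in either case
$$\epsilon\ge Y+\tau/2-2\eta.$$

If $\tau=4\sqrt\kappa$, this proves the lemma. Otherwise (8) holds with equality, and
$$Y+\frac\tau2\ge\sqrt{2Y\tau}=\sqrt{2\kappa}\ \frac{1-7\sqrt\kappa}{\sqrt{1+\kappa^{1/4}}}=\sqrt{2\kappa}-O(\kappa^{3/4}).\qquad■$$

This completes the proof of Theorem 1.3(a).

### 3.2 Inequalities with larger coefficients

This section proves Theorem 1.3(b).

For the upper bound, scale $p$ so that $\max_jp_j=k$. Then $v^Z\ge k$. Round each $p_j$ at random to $\alpha_j\in\{\lfloor p_j\rfloor,\lceil p_j\rceil\}$, with $\mathbb E\alpha_j=p_j$. Every outcome gives a valid $k$-inequality
$$\alpha^Tx\le v^Z+\sum_j\max\{\alpha_j-p_j,0\}.$$
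If $\phi_j$ is the fractional part of $p_j$, the $j$th term of the sum has expectation $\phi_j(1-\phi_j)\le1/4$. Taking expectations gives
$$v_k\le v^Z+N/4\le(1+N/(4k))\,v^Z.$$

The lower bound again uses the set $H$.

**Lemma 3.4** *Let $n\ge1$, let $\Delta=2^h$, and suppose $M\Delta\ge2k+n$. Put $W=n+2(\Delta-1)+M\Delta$. For $N=n+2h+M+1$,*
$$G^{\max}(N,k)\ge1+\frac{n}{2W}.$$

*Proof.* Let $E=U\cup H$, where $U$ consists of $n$ items of weight 1 and $H=H(h,M)$. Thus $w(E)=W$. On $E$, profits equal weights. Put $r=n+\Delta-1$. For $b>W$, add an item $0$ of weight $b-r$ and profit $W-r$. Then $v^Z=W$.

Set
$$x_0=1-W/b,\qquad x_j=1/2\ \ (j\in U),\qquad x_H=z(n).$$
This point is LP-feasible. As $b\to\infty$, its value tends to $(W-r)+n/2+r=W+n/2$.

Consider a valid inequality $\alpha^Tx\le\beta$ of range $k$. Let $\sigma$ be the sum of its coefficients on the top items, divided by $M\Delta$.

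Suppose first that $\sigma\ge1/2$. Counting only the top items,
$$\sum_{j\in E}\alpha_j(1-x_j)\ge\sigma(M\Delta-n)\ge k\ge\alpha_0.$$
Hence $\alpha^Tx\le\alpha(E)\le\beta$, since $E$ is feasible.

Suppose next that $\sigma<1/2$. Let $m\le\alpha(U)$ be the number of items of $U$ with positive coefficient. These items fit together with item $0$ and any subset of $H$ of weight $n-m+\Delta-1$. By Lemma 1.7,
$$\begin{aligned}\beta&\ge\alpha_0+\alpha(U)+\alpha_H^Tz(n-m)\\&=\alpha_0+\alpha(U)-\sigma m+\alpha_H^Tz(n)\\&\ge\alpha_0+\alpha(U)/2+\alpha_H^Tz(n)\ \ge\ \alpha^Tx.\qquad■\end{aligned}$$

Let $\Delta=2^h$ be the least power of two that is at least $(k+N)/\sqrt N$. Put $M=\lceil(2k+N)/\Delta\rceil$ and $n=N-2h-M-1$.

Then $M\le2\sqrt N+1$. If $\log k=o(N)$, then $h=o(N)$ and so $n=(1-o(1))N$. Finally,
$$W\le2(k+N)+3\Delta\le2(k+N)(1+3/\sqrt N).$$
Lemma 3.4 now gives Theorem 1.3(b). ■

### 3.3 Knapsacks with bounded weights

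We first prove Theorem 1.4. Write $\delta=1-\psi$. For $n\ge2$ and $0<d\le1/2$, define
$$\gamma_n(d)=\left(1-\frac1n\right)\frac{1-nd/2}{1-d}.$$
Each $\gamma_n$ is nonincreasing, and $\gamma_2=1/2$ identically. Direct calculation gives
$$2-\epsilon^*(\psi)=1+\max_{n\ge2}\gamma_n(\delta)\ge3/2. \tag{9}$$

Call a set *stable* if it contains no conflicting pair. In the next two lemmas we scale so that $b=v^Z=1$. The first is a special case of results of Chvátal [3]; we include its short proof.

**Lemma 3.5** *The polytope $P\subseteq[0,1]^N$ defined by the clique inequalities is the convex hull of the stable sets. If stable sets $A,B$ are adjacent vertices of $P$, then $A\triangle B$ is connected in the conflict graph.*

*Proof.* Stable sets satisfy the clique inequalities. Conversely, given $x\in P$, choose $I$ as in Section 3.1. A small item $j$ and the large items that conflict with it form a clique. Hence $x_j\le\Pr(w_j\le r_I)$.

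Take item $I$, if $I\ne0$. Take each small item $j$ with $w_j\le r_I$ with conditional probability $x_j/\Pr(w_j\le r_I)$. Small items never conflict with each other, so this is a random stable set with mean $x$.

Suppose $A\triangle B$ splits into two nonempty parts with no conflict between them. Exchanging $A$ and $B$ on one part gives two other stable sets with the same midpoint. So $A$ and $B$ are not adjacent. ■

**Lemma 3.6** *If all $w_j\le\psi$, then $v^\omega\le1+\max_{n\ge2}\gamma_n(\delta)$.*

*Proof.* Let $x$ be an optimal vertex of $P\cap\{w^Tx\le1\}$. If $x$ is a vertex of $P$, it is integral and $v^\omega=1$. Otherwise $x$ lies on an edge of $P$ whose ends $A,B$ satisfy $w(A)<1<w(B)$. Since $p(A)\le1$,
$$v^\omega=(1-\theta)p(A)+\theta p(B)\le1+\theta(p(B)-1),\qquad \theta=\frac{1-w(A)}{w(B)-w(A)}. \tag{10}$$
The set $T=B\setminus A$ is nonempty and has at most one large item. Put $R=A\cap B$. We distinguish three cases.

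*Case 1: $T$ consists of one large item $i$.* Put $d=1-w_i\in[\delta,1/2)$. Each item of $R$ weighs at most $d$, and $w(R)>d$. Partition $R$ into $n$ parts as in (1).

Every part fits with $i$, so $p_i+p(R)/n\le1$. Also $p(R)\le1$, since $R\subseteq A$. Hence $p(B)-1\le1-1/n$. Moreover $w(A)\ge w(R)$ and $w(B)>1$, so
$$\theta\le\frac{1-w(R)}{w(B)-w(R)}\le\frac{1-nd/2}{1-d}.$$
By (10), $v^\omega\le1+\gamma_n(d)\le1+\gamma_n(\delta)$.

*Case 2: $A\triangle B$ consists of one small item $j$.* Then $B=A\cup\{j\}$. If $B$ has no large item, Lemma 1.8 gives $v^\omega\le3/2$. If $B$ has a large item $i$, then any two of the sets $\{i\}$, $A\setminus\{i\}$ and $\{j\}$ fit together. Hence $p(B)\le3/2$, and again $v^\omega\le3/2$.

*Case 3: $T$ contains a small item $j$, and $|A\triangle B|\ge2$.* By Lemma 3.5, each small item of $T$ conflicts with an item of $A\setminus B$. That item must be the unique large item $i$ of $A$. A large item of $T$ also conflicts with $i$. So every item of $T$ weighs more than $d=1-w_i$.

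The set $R$ fits together with any one item of $T$. For a small item, this holds because $w(R)\le d<1/2$. A large item of $T$ is lighter than $i$, because it does not conflict with $j$, and so it too fits with $R$.

Delete items of $T$ from $B$, in order of nondecreasing profit, until the remaining set is feasible. Let $m\ge1$ be the number deleted. By the preceding paragraph, the last item of $T$ is not deleted. Each deleted item forms a feasible pair with that item, and so has profit at most $1/2$. Thus
$$p(B)-1\le m/2.$$
The set was still infeasible after $m-1$ deletions, so
$$w(B)-1>(m-1)d\ge(m-1)(1-w(A)).$$
Hence $\theta\le1/m$, and (10) gives $v^\omega\le3/2$.

By (9), the lemma holds in all three cases. ■

*Proof of Theorem 1.4.* Lemma 3.6 gives the upper bound. For the lower bound, let $n$ attain the maximum in (9), so that $n\delta/2<1$. Let $b=1$, let $N\ge n+1$, and let $\xi>0$ be small. Take

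- one item of weight $\psi$ and profit $1-1/n$;
- $n$ items of weight $\delta/2+\xi$ and profit $1/n$;
- $N-n-1$ items of weight $\psi$ and profit $\xi$.

The first item fits with one item of the second group, but not with two. So $v^Z\le1+N\xi$.

The first $n+1$ items form a stable set. Give the first item the value $(1-n\delta/2-n\xi)/\psi\in[0,1]$, the second group the value 1, and the third group the value 0. This point satisfies the knapsack constraint and all clique inequalities. Its profit tends to $1+\gamma_n(\delta)$ as $\xi\to0$. ■

The final examples rescale the one in [1, Lemma 4.1], and allow its heavy item to be split in two.

*Proof of Theorem 1.5.* Fix $\ell\in\{1,2\}$ and $0<\rho<1$, and let $b=1$. Take $\ell$ heavy items of weight $(1-\rho^2)/\ell$ and profit $1-\rho$. Take $n=N-\ell$ light items of weight $\rho/n$ and profit $1/n$.

All heavy items fit together with $m=\lfloor\rho n\rfloor$ light items, and no more. Any $\ell-1$ heavy items fit together with all light items. Hence $v^Z=\ell(1-\rho)+\rho$.

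For large $N$ we have $m\ge k$. Let $x$ equal $1/(1+\rho)$ on heavy items and $1-k/m$ on light items. Its weight is at most $(1-\rho)+\rho=1$.

Consider a valid inequality $\alpha^Tx\le\beta$ of range $k$. If at most $m$ light items have positive coefficients, then the support of $\alpha$ is a feasible set, and $x$ satisfies the inequality.

Otherwise the coefficients of the light items have sum $A>m$. These items contribute $(1-k/m)A\le A-k$ to $\alpha^Tx$. The first heavy item contributes at most $k$. So $\alpha^Tx$ is at most the sum of the coefficients over the feasible set of all items but the first heavy one. Again $x$ satisfies the inequality.

Since $k/m\to0$,
$$\frac{v_k}{v^Z}\ge\frac{1+\ell(1-\rho)/(1+\rho)}{\ell(1-\rho)+\rho}-o(1).$$
For $\ell=1$ and $\rho=\sqrt{1-\psi}$, the fraction equals $2/(1+\sqrt{1-\psi})$. For $\ell=2$, it tends to $3/2$ as $\rho\to0$. In both cases all weights are at most $\psi$ once $N$ is large. ■

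## References

[1] D. Bienstock and B. McClosky, Tightening simple mixed-integer sets with guaranteed bounds, *Mathematical Programming* **133** (2012), 337–363. Statement numbers refer to the December 2010 manuscript.

[2] D. Bienstock and M. Zuckerberg, Approximate fixed-rank closures of covering problems, *Mathematical Programming* **105** (2006), 9–27.

[3] V. Chvátal, On certain polytopes associated with graphs, *Journal of Combinatorial Theory, Series B* **18** (1975), 138–154.

[4] Y. Faenza, I. Malinović, M. Mastrolilli and O. Svensson, On bounded pitch inequalities for the min-knapsack polytope, arXiv:1801.08850 (2018).

[5] Y. Faenza and L. Sanità, On the existence of compact $\varepsilon$-approximated formulations for knapsack in the original space, arXiv:1503.04717 (2015).

[6] T. Rothvoss and L. Sanità, 0/1 polytopes with quadratic Chvátal rank, arXiv:1204.4753 (2012).

[7] M. Van Vyve, Polynomial relaxation schemes for knapsack, manuscript (2005), as cited in [1] and [5].
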